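# A Short Proof of MAP Optimality and Strong Consistency of Unions of Openings and Intersections of Closings

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Sidiropoulos, Baras, and Berenstein considered a morphologically smooth binary image, uniformly distributed on a finite window and observed repeatedly in union noise independent of the image. For independent noise frames, each uniform over some collection of sets, they showed that a union of openings is a Maximum *A Posteriori* (MAP) estimator, and that it is strongly consistent if each collection contains the empty set. This note derives both results, and their duals, from one pair of inclusions. For optimality, we condition on the noise: all smooth images that reproduce the data are then equally probable, and the filter output is one of them. For consistency, a single noise-free frame makes the filter exact from then on. No likelihood is maximized and no recursion is solved.**

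*Keywords*— **Mathematical Morphology, Discrete Random Sets, Opening, Closing, MAP Estimation, Strong Consistency**

## I. Introduction

In [1], Sidiropoulos, Baras, and Berenstein proved that unions of openings and intersections of closings are MAP optimal and strongly consistent for a class of structured noise models. Earlier work [2], [3] had dealt with i.i.d. noise. In each case, signal and noise are Discrete Random Sets (DRS's), that is, random subsets of a finite window.

The two main theorems of [1] are proved by separate arguments. For optimality, the likelihood is factored over the frames and converted into a counting functional, which a monotonicity lemma then maximizes over a lattice. For consistency, the estimate is trapped between the signal and the intersection of the data, and almost sure convergence is reduced to a limit of probabilities. Both of these steps are referred to [3]. The limit is then evaluated by deriving and solving a recursive inequality.

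This note shows that the trapping step, which we prove in full, gives both theorems in a few lines. The main change is to use it for *optimality*, by revealing the noise to the estimator. The ingredients are familiar. The inclusions are those of [1], [3]. Granting side information to a detector is the "genie" device of communication theory. The fact that noiseless data merely restrict the prior to the candidates that explain them is routine in, for example, group testing [4, App. F].

The journal version [5] of [1] announces more general assumptions. I have consulted only its abstract, but recall that it allows nonuniform noise and uses a pixel-wise condition for consistency. Theorem 1 and the Remark below cover extensions of this kind, and no priority is claimed for them. Step-by-step comparisons refer to [1].

## II. Background

Fix a finite window $B\subset\mathbf Z^2$, with power set $\Sigma(B)$, and structural elements $W_1,\dots,W_L$. We need only the basic properties of opening and closing [6]: the maps $A\mapsto A\circ W$ and $A\mapsto A\bullet W$ are increasing and idempotent, and $A\circ W\subseteq A\subseteq A\bullet W$.

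An estimator is *MAP* if, for every data value of positive probability, it returns a set of largest posterior probability. Since $\Sigma(B)$ is finite, a sequence of estimators of $X$ is *strongly consistent* exactly when, with probability one, it equals $X$ from some index on.

The smooth signals form the class

$$\Phi(B)=\Big\{\bigcup_{l=1}^L K_l \;:\; K_l\subseteq B,\ K_l\circ W_l=K_l\Big\}.$$

For a signal $X\in\Phi(B)$ and noise frames $N_i\subseteq B$, the observations and the filter are

$$Y_i=X\cup N_i,\qquad \widehat X_M=\bigcup_{l=1}^L\Big(\Big(\bigcap_{i=1}^M Y_i\Big)\circ W_l\Big).\tag{1}$$

For every realization,

$$\widehat X_M\in\Phi(B)\qquad\text{and}\qquad X\subseteq\widehat X_M\subseteq X\cup N_i\quad(i\le M).\tag{2}$$

Membership holds because openings are idempotent. For the inclusions, write $X=\bigcup_l K_l$ as above and put $Z=\bigcap_{i\le M}Y_i$. Since $K_l\subseteq Z$, we have $K_l=K_l\circ W_l\subseteq Z\circ W_l\subseteq Y_i$. Now take the union over $l$.

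## III. Results

**Theorem 1 (MAP Optimality).** *In model (1), let $X$ be uniform over $\Phi(B)$ and independent of $\mathbf N=(N_1,\dots,N_M)$, whose joint distribution is arbitrary. Then $\widehat X_M$ is a MAP estimator of $X$ from $\mathbf Y=(Y_1,\dots,Y_M)$.*

*Proof:* Fix a value $(\mathbf y,\mathbf n)$ of $(\mathbf Y,\mathbf N)$ with positive probability, and let $\hat x$ be the filter output at $\mathbf y$. Given $\mathbf N=\mathbf n$, the signal is still uniform over $\Phi(B)$. Given also $\mathbf Y=\mathbf y$, it is therefore uniform over

$$F=\{S\in\Phi(B): S\cup n_i=y_i\ \text{ for all } i\le M\}.$$

Adjoining $N_i$ to each term of the inclusions (2) gives $\widehat X_M\cup N_i=Y_i$, so $\hat x\in F$. Hence, for every $S\subseteq B$,

$$\Pr(X=S\mid\mathbf y,\mathbf n)\ \le\ \frac1{|F|}\ =\ \Pr(X=\hat x\mid\mathbf y,\mathbf n).\tag{3}$$

Since $\hat x$ does not depend on $\mathbf n$, averaging over $\mathbf n$ given $\mathbf y$ yields $\Pr(X=S\mid\mathbf y)\le\Pr(X=\hat x\mid\mathbf y)$. ■

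Theorem 1 of [1] is the case in which the frames are independent and each is uniform over some collection of sets. We use those assumptions only for consistency.

**Theorem 2 (Strong Consistency).** *In model (1), let $X$ be any DRS with values in $\Phi(B)$. Let the $N_i$ be independent, with $N_i$ uniform over a collection $\Psi_i(B)\subseteq\Sigma(B)$. If $\emptyset\in\Psi_i(B)$ for all $i$, or just for infinitely many $i$, then $\widehat X_M\to X$ almost surely.*

*Proof:* Infinitely many of the independent events $\{N_i=\emptyset\}$ have probability at least $2^{-|B|}$. The probability that $m$ given ones among these all fail is at most $(1-2^{-|B|})^m\to0$, so almost surely some $N_i$ is empty. By (2), $\widehat X_M=X$ for all $M\ge i$. ■

*Remark:* The same argument works pixel by pixel. Let the $N_i$ be independent, with arbitrary distributions satisfying $\sum_i\Pr(z\notin N_i)=\infty$ for each $z\in B$. Then $z$ lies in every $N_i$ with probability $\prod_i\big(1-\Pr(z\notin N_i)\big)=0$. Once $z\notin N_i$, (2) shows that $\widehat X_M$ and $X$ agree at $z$ for all $M\ge i$. As $B$ is finite, strong consistency follows.

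We turn to intersection noise. The signal now belongs to

$$\Phi^*(B)=\Big\{\bigcap_{l=1}^L K_l\;:\;K_l\subseteq B,\ K_l\bullet W_l=K_l\Big\},$$

and the observations and the filter are

$$Y_i=X\cap N_i,\qquad \widehat X_M=\bigcap_{l=1}^L\Big(\Big(\bigcup_{i=1}^M Y_i\Big)\bullet W_l\Big).\tag{4}$$

**Theorem 3.** *In model (4), let $X$ be uniform over $\Phi^*(B)$ and independent of $(N_1,\dots,N_M)$, whose joint distribution is arbitrary. Then $\widehat X_M$ is a MAP estimator of $X$ from $(Y_1,\dots,Y_M)$.*

**Theorem 4.** *In model (4), let $X$ be any DRS with values in $\Phi^*(B)$. Let the $N_i$ be independent, with $N_i$ uniform over $\Psi_i(B)\subseteq\Sigma(B)$. If $B\in\Psi_i(B)$ for infinitely many $i$, then $\widehat X_M\to X$ almost surely.*

*Proof of Theorems 3 and 4:* Write $X=\bigcap_l K_l$ as in the definition of $\Phi^*(B)$, and put $U=\bigcup_{i\le M}Y_i$. Since $U\subseteq K_l$, we have $Y_i\subseteq U\bullet W_l\subseteq K_l\bullet W_l=K_l\subseteq B$. Intersecting over $l$ and using idempotence gives

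$$\widehat X_M\in\Phi^*(B)\qquad\text{and}\qquad X\cap N_i\subseteq\widehat X_M\subseteq X\quad(i\le M).$$

Thus $\widehat X_M\cap N_i=Y_i$, and the proof of Theorem 1 applies with $F=\{S\in\Phi^*(B):S\cap n_i=y_i\text{ for all }i\le M\}$. Also, $N_i=B$ forces $\widehat X_M=X$ for all $M\ge i$, so the proof of Theorem 2 applies to the events $\{N_i=B\}$. ■

## IV. Discussion

The optimality proof in [1] is already brief, so the saving there is in the number of ingredients. Given the data alone, different candidates have different likelihoods, and these must be compared. Given the noise as well, all feasible candidates tie. This removes the factorization, the counting functional, the monotonicity lemma, and the identification of the top element of a lattice. The only morphological fact left is (2), which [1] needs anyway for consistency. In the consistency proof, waiting for one empty frame replaces the reduction to a limit of probabilities, the decomposition over partial intersections, and the recursion.

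The argument also explains why structure in the noise does not affect optimality, which the authors of [1] found surprising. By (3), the filter minimizes the probability of error even among estimators that are told the noise *realization*. Knowledge of the noise *distribution* therefore cannot help.

### A. Some Special Cases

The first two cases are those considered in [1]. All three concern model (1), with $X$ uniform over $\Phi(B)$ and independent of the noise, so the filter is MAP in each.

- *White noise.* Let the frames be independent and uniform over $\Sigma(B)$. By (2), an error requires a pixel that lies in all $M$ noise frames. Hence $\Pr(\widehat X_M\ne X)\le|B|\,2^{-M}$.

- *Particle noise.* Let the frames be independent and uniform over the class $\Psi(B)$ of subsets of $B$ that are unions of translates of given particles, the empty union included. An error requires all $M$ noise frames to be nonempty. Hence $\Pr(\widehat X_M\ne X)\le(1-1/|\Psi(B)|)^M$.

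- *Frozen noise.* Let $N_1=N_2=\cdots$ be uniform over $\Sigma(B)$, and let the only structural element be a single pixel. Then $\Phi(B)=\Sigma(B)$ and $\widehat X_M=X\cup N_1$, which equals $X$ with probability $(3/4)^{|B|}$ for every $M$. So independence across frames, although unnecessary in Theorem 1, cannot simply be deleted from Theorem 2.

## V. Conclusions

All four theorems of [1] follow from the fact that the filter returns a smooth image lying between the signal and each observation. Such an image reproduces the data under the noise that actually occurred, so it is MAP when the signal is uniform and independent of the noise. It also equals the signal as soon as one observation is free of noise, which gives strong consistency under the hypotheses of [1].

## References

[1] N.D. Sidiropoulos, J.S. Baras, and C.A. Berenstein, "Further Results on MAP Optimality and Strong Consistency of Certain Classes of Morphological Filters", Technical Report 94-84, Institute for Systems Research, University of Maryland, 1994.

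[2] N.D. Sidiropoulos, J.S. Baras, and C.A. Berenstein, "Optimal Filtering of Digital Binary Images Corrupted by Union/Intersection Noise", *IEEE Trans. Image Processing*, vol. 3, no. 4, pp. 382–403, 1994.

[3] N.D. Sidiropoulos, D. Meleas, and T. Stragas, "MAP Signal Estimation in Noisy Sequences of Morphologically Smooth Images", Technical Report 94-83, Institute for Systems Research, University of Maryland, 1994.

[4] I. Lau, J. Scarlett, and Y. Sun, "Model-Based and Graph-Based Priors for Group Testing", arXiv:2205.11838, 2022.

[5] N.D. Sidiropoulos, J.S. Baras, and C.A. Berenstein, "Further Results on MAP Optimality and Strong Consistency of Certain Classes of Morphological Filters", *IEEE Trans. Image Processing*, vol. 5, no. 5, pp. 762–764, 1996.

[6] J. Serra, *Image Analysis and Mathematical Morphology*, Academic, New York, 1982.
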